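# A sharp lower bound for distribution-free valid p-values of bounded random variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The PRW, Hoeffding and Bentkus p-values for the mean of $n$ bounded i.i.d. losses are each tightest in some region. We determine how close a single valid p-value can come to being tightest everywhere. Every valid p-value is beaten at some sample, by a valid monotone competitor, by a factor of at least $\exp\{(C(\alpha)+o(1))n^{1/3}\}$. The constant $C(\alpha)$ is explicit and involves the first zero of the Airy function. It is optimal: Gaffke's p-value and the empirical likelihood p-value attain it. We also find the exact constant for typical samples from any alternative with a continuous positive density. The corresponding factor for the PRW p-value is exponential in $n$, and we compute its rate. Finally, choosing among all valid monotone p-values after seeing the data requires a multiplicity correction of $n^{1+o(1)}$, and this correction suffices.

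## 1 Introduction

Calibration procedures such as Learn then Test [2] accept any valid p-value as input, and smaller p-values let them certify more. Alvarez [1] turned an inequality of Pelekis, Ramon and Wang [14] into the PRW p-value, which is smaller than the Hoeffding and Bentkus p-values for some samples and larger for others. We ask how far such improvements can go.

Let $L=(L_1,\dots,L_n)$ be i.i.d. losses in $[0,1]$, with risk $R=\mathbb E L_1$ and empirical risk $\hat R$. Fix $\alpha\in(0,1)$, put $\beta=1-\alpha$, and consider

$$H_0:R>\alpha\quad\text{vs.}\quad H_1:R\le\alpha. \tag{1}$$

Write $y\preceq x$ if the order statistics satisfy $y_{(i)}\le x_{(i)}$ for all $i$. A p-value is *monotone* if $y\preceq x$ implies $p(y)\le p(x)$. Thus it ignores the order of the data and does not penalize a smaller loss. The limit of all regional improvements is the envelope

$$p_*(x)=\inf\{p(x):p\text{ is valid and monotone}\}.$$

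Our main result is

$$\inf_{p\text{ valid}}\ \sup_{x\in[0,1]^n}\log\frac{p(x)}{p_*(x)}=(C(\alpha)+o(1))\,n^{1/3}, \tag{2}$$

where

$$C(\alpha)=\kappa\min_{c<1}\big[(\beta^{-1}-c)H(c)^2\big]^{1/3},\qquad H(c)=\int_0^\infty\frac{dt}{\sqrt{e^t-c}},\qquad \kappa=2^{-1/3}z_1 .$$

Here $-z_1>-z_2>\cdots$ are the zeros of the Airy function, and $z_1=2.338\ldots$ For example, $C(0.1)\approx1.89$ and $C(2/3)=6^{1/3}z_1$. All limits are taken with $\alpha$ fixed, and we do not give rates for the $o(1)$ terms.

The closest earlier work is the following. Gaffke [7] proposed a p-value whose validity was proved by Vlassis and Thomas [17]. Ming et al. [12] showed that it is inadmissible, but that its confidence interval is first-order efficient in the Gaussian, moderate deviation and large deviation regimes. Bissias and Learned-Miller [3] showed that Gaffke's bound is optimal among bounds that order the samples in the same way. Learned-Miller and Bissias [10, Theorem 4.2] proved that, on a finite support, no confidence bound is best at every sample. These results do not measure the unavoidable gap to the best competitor. As far as we know, even its order of magnitude was unknown.

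## 2 Main results

Let $\mathcal P$ be the set of laws on $[0,1]$ with mean at least $\alpha$. A Borel function $p:[0,1]^n\to[0,1]$ is *valid* if $P^n(p\le\delta)\le\delta$ for all $P\in\mathcal P$ and $\delta\in[0,1]$. This is equivalent to validity for (1), as one sees by moving a vanishing amount of mass to the point 1.

For $\theta\in[0,1]$ define

$$v_\theta(t)=1+\theta\,\frac{\alpha-t}{\beta}\in[0,1/\beta],\qquad \Lambda_\theta(x)=\prod_{i=1}^n v_\theta(x_i),\qquad p_{EL}(x)=\frac1{\max_\theta\Lambda_\theta(x)}.$$

The monotone statistic $p_{EL}$ is the empirical likelihood ratio of Wang and Zhao [18]. Gaffke's statistic is $p_G(x)=\mathbb P\{\sum_{i=1}^nD_i(1-x_i)\le\beta\}$, with $(D_0,\dots,D_n)$ uniform on the simplex. We use the following known results, applied to the variables $(1-L_i)/\beta$.

**Theorem 2.1** ([7], [17]; see [12, Section 2] and [19, Theorem 3.1]). *Both $p_G$ and $p_{EL}$ are valid, and $p_G\le p_{EL}$.*

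The envelope has a simple description, in the spirit of Buehler [4] and of the caps in [12, Proposition 3.4].

**Lemma 2.2.** $p_*(x)=\sup_{P\in\mathcal P}P^n(L\preceq x)$.

**Proof.** If $p$ is valid and monotone, then $P^n(L\preceq x)\le P^n(p(L)\le p(x))\le p(x)$. Conversely, the function equal to the supremum on $\{y:y\preceq x\}$ and to 1 elsewhere is valid and monotone. $\square$

In particular $p_*\ge\beta^n$. Since $\mathcal P$ is weakly compact and $\preceq$ is closed, $p_*$ is upper semicontinuous, hence measurable.

### 2.1 Outline

- We express $p_*$ through a random walk that must stay nonnegative and is penalized for its height. The sample determines the penalties, and the null law determines the means of the steps.
- Constant penalties and constant means give the Airy constant.
- By the FKG inequality, uneven penalties are asymptotically no more costly than constant ones. This bounds $p_*$ from below at every sample.
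- By the Brunn–Minkowski inequality, uneven means do not help. This controls all null laws at once and bounds $p_*$ from above.

Let $\mathrm{Po}_\lambda$ be the Poisson mass function with mean $\lambda\ge0$, extended by zero to negative integers. Under $\mathbb E_u$, let $N_1,\dots,N_m$ be independent Poisson variables with means $u_1,\dots,u_m$, and let $W_i=\sum_{j\le i}(N_j-1)$. The *parking event* is

$$\mathcal A=\{W_i\ge0\text{ for all }i,\ W_m=0\}.$$

For $a\in[0,\infty)^m$ and $s>0$ put

$$Z_m(a;u)=\mathbb E_u\big[e^{-\sum_i a_iW_i};\mathcal A\big],\qquad T_m(s;u)=\sum_h\prod_{i=1}^m \mathrm{Po}_{u_i}(h_i-h_{i-1}+1)\,e^{-sh_i}.$$

The last sum runs over periodic paths, that is, over $h\in\{0,1,\dots\}^m$ with $h_0:=h_m$. We omit $u$ when it equals $\mathbf 1=(1,\dots,1)$. Note that $Z_m$ does not depend on $a_m$.

The next lemma rests on the classical link between order statistics and parking functions; see Pitman and Stanley [15].

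**Lemma 2.3.** *Let $x_1\le\dots\le x_n$, and let $\theta$ be such that all $v_i=v_\theta(x_i)$ are positive. Put $a_i=\log(v_i/v_{i+1})$ for $i<n$, and $a_n=0$.*

*(a) We have $\Lambda_\theta(x)\,p_*(x)\le e\sqrt n\,\sup_uZ_n(a;u)$.*

*(b) If $\theta$ maximizes $\Lambda_\theta(x)$, then $\sum_i1/v_i\le n$ and $p_*(x)\ge p_{EL}(x)\,Z_n(a)$.*

The positivity assumption is automatic in (b), because $\Lambda_0=1$.

**Proof.** When $W_n=0$, summation by parts gives $\sum_i(N_i-1)\log v_i=\sum_ia_iW_i$. Hence, for any $\pi_i\ge0$ and $u_i=n\pi_iv_i$,

$$\Lambda_\theta(x)\sum_{N\in\mathcal A}n!\prod_i\frac{\pi_i^{N_i}}{N_i!}=\frac{n!}{n^n}\,e^{\sum_iu_i}\,Z_n(a;u). \tag{3}$$

We also have $1\le n!\,e^n/n^n\le e\sqrt n$.

(a) Given $P\in\mathcal P$, take $\pi_i=P(x_{i-1},x_i]$ with $x_0=-\infty$. The sum on the left of (3) is then $P^n(L\preceq x)$. Since $v_\theta$ is nonnegative and nonincreasing, $\sum_iu_i\le n\int v_\theta\,dP\le n$.

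(b) Take $\pi_i=1/(nv_i)$, so that $u=\mathbf 1$. If $\theta=0$, the sample mean is at least $\alpha$, and $P=\sum_i\pi_i\delta_{x_i}$ belongs to $\mathcal P$.

If $\theta>0$, the first-order condition gives $\sum_i(1-1/v_i)\ge0$, with equality unless $\theta=1$. Let $P$ be $\sum_i\pi_i\delta_{x_i}$, with any missing mass placed at 1. As $v_1(1)=0$, we get $\int v_\theta\,dP=1$, so $P$ has mean $\alpha$.

In both cases, sample from $P$ by drawing label $i$ with probability $\pi_i$ and reporting $x_i$. Label counts in $\mathcal A$ imply $L\preceq x$, so (3) proves the claim. $\square$

The next estimate is assembled from known results in the Appendix.

**Lemma 2.4.** *If $m\to\infty$ and $sm\to b\in(0,\infty)$, then $-m^{-1/3}\log T_m(s)\to\kappa b^{2/3}$.*

**Lemma 2.5** (Uneven penalties). *For all $b,\varepsilon>0$ there is $K$ such that, whenever $m\ge1$ and $\sum_{i<m}a_i\le b$,*

$$-\log Z_m(a)\le(\kappa+\varepsilon)\,b^{2/3}m^{1/3}+K .$$

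**Proof.** We may take $a_m=0$. Put $s=b/m$. The periodic paths with $h_m=0$ have total weight $Z_m(s\mathbf 1)$. Those with minimum zero have total weight $(1-e^{-b})T_m(s)$. By rotation invariance,

$$(1-e^{-b})\,T_m(s)/m\le Z_m(s\mathbf 1)\le T_m(s).$$

By Lemma 2.4, the concave functions

$$F_m(b)=-m^{-1/3}\log Z_m\big((b/m)\mathbf 1\big),\qquad G_m(b)=-m^{-1/3}\log T_m(b/m)$$

both converge to $\kappa b^{2/3}$ on $(0,\infty)$. The limit is differentiable, so concavity gives $G_m'(b)-F_m'(b)\to0$.

Let $\nu$ be the probability measure on periodic paths proportional to the weights in $T_m(s)$, and let $\nu_0=\nu(\,\cdot\mid h_m=0)$. Then

$$\nu(h_i)=m^{1/3}G_m'(b)\ \text{ for each }i,\qquad \sum_i\nu_0(h_i)=m^{4/3}F_m'(b).$$

Because $\mathrm{Po}_1$ is log-concave, the weights satisfy $w(h\vee h')\,w(h\wedge h')\ge w(h)\,w(h')$. By the FKG inequality, applied on finite boxes and passed to the limit, increasing functions are positively correlated under $\nu$. The event $\{h_m=0\}$ is decreasing, so $\nu_0(h_i)\le\nu(h_i)$.

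Jensen's inequality under $\nu_0$ now gives

$$-\log Z_m(a)\le-\log Z_m(s\mathbf 1)+\sum_i(a_i-s)\,\nu_0(h_i)\le m^{1/3}\big[F_m(b)+bG_m'(b)-bF_m'(b)\big].$$

This settles all large $m$, uniformly in $a$. For the remaining $m$, the zero path gives $Z_m(a)\ge e^{-m}$. $\square$

**Lemma 2.6** (Uneven means). *$T_m(s;u)\le T_m(s)$ for every $u\in[0,\infty)^m$.*

**Proof.** By continuity, assume all $u_i>0$. Extend $u$ periodically to $\mathbb Z$ and put $t_j=\sum_{i\le j}u_ie^{si}$, so that $t_{j+m}=e^{sm}t_j$. Consider the convex set

$$\Pi(u)=\{y\in\mathbb R^m:\ 0<y_1\le\dots\le y_m\le e^{sm}y_1,\ \ y_j\le t_j\text{ for all }j\}.$$

Extend $y\in\Pi(u)$ by $y_{j+m}=e^{sm}y_j$, and put $h_i=\max\{j:y_j\le t_i\}-i$. This is a nonnegative periodic path, and $(t_{i-1},t_i]$ contains $N_i=h_i-h_{i-1}+1$ of the points $y_j$.

Fix a periodic path $h$ with all $N_i\ge0$. In the coordinates $(y_{h_0+1},\dots,y_{h_0+m})$, the corresponding part of $\Pi(u)$ is a product of simplices, of volume $\prod_{i=1}^m(u_ie^{si})^{N_i}/N_i!$. Returning to $(y_1,\dots,y_m)$ multiplies volumes by $e^{-smh_0}$. Moreover,

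$$\sum_{i=1}^m iN_i=\frac{m(m+1)}2+mh_0-\sum_{i=1}^mh_i .$$

Summing over $h$ gives

$$\operatorname{vol}\Pi(u)=e^{sm(m+1)/2}\,e^{u_1+\dots+u_m}\,T_m(s;u).$$

The $t_j$ are linear in $u$, so $\Pi(\lambda u+(1-\lambda)u')\supseteq\lambda\Pi(u)+(1-\lambda)\Pi(u')$. By the Brunn–Minkowski inequality, $T_m(s;\cdot)$ is log-concave. It is also invariant under cyclic shifts. Averaging the shifts and writing $\bar u$ for the mean of the $u_i$, we get

$$T_m(s;u)\le T_m(s;\bar u\mathbf 1)=(\bar ue^{1-\bar u})^m\,T_m(s)\le T_m(s).\qquad\square$$

**Lemma 2.7.** *Let $m\to\infty$ and $sm\to b\in(0,\infty)$. Write $h_i=h_0+W_i$. Uniformly in $u$ and in the integer $h_0\ge0$,*

$$\mathbb E_u\big[e^{-s\sum_{i=1}^mh_i};\ h_1,\dots,h_m\ge0\big]\le\exp\{-(\kappa b^{2/3}-o(1))\,m^{1/3}\}.$$

**Proof.** Let $r=\lceil m^{0.9}\rceil$. Paths that exceed $\sqrt m$ at all of the first $r$ times, or at all of the last $r$ times, contribute at most $e^{-sm^{1.4}}$, which is negligible.

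Every other path has $h_i=g$ and $h_j=g'$ for some $i\le r$, $j>m-r$ and $g,g'\le\sqrt m$. Fix one of these at most $m^4$ choices. By the Markov property, its contribution is at most the total penalized weight $w$ of the nonnegative paths from $(i,g)$ to $(j,g')$.

Close each such path into a periodic one. First append $g'$ steps with Poisson mean 0, which descend to height 0. Then append one step with Poisson mean $g+1$ that lands at height $g$. For large $m$, the appended part has weight at least $e^{-2sm}\,\mathrm{Po}_{g+1}(g+1)\ge1/m$.

Lemma 2.6 gives $w\le m\,T_{m'}(s)$, where $m'=j-i+g'+1$. Since $m'/m\to1$ uniformly over the choices, Lemma 2.4 completes the proof. $\square$

Call a law $Q$ a *regular alternative* if its mean is below $\alpha$ and it has a density $\rho$ that is continuous and positive on $(0,1)$. Let $\theta\in(0,1]$ maximize the strictly concave function $\theta\mapsto\int\log v_\theta\,dQ$. With $\psi=-\log v_\theta$, put

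$$\Gamma(Q)=\kappa\int_0^1\rho(t)^{1/3}\,\psi'(t)^{2/3}\,dt>0 .$$

**Theorem 2.8.**

*(a) Uniformly in $x\in[0,1]^n$, $\ \log\dfrac{p_{EL}(x)}{p_*(x)}\le(C(\alpha)+o(1))\,n^{1/3}$.*

*(b) Let $Q$ be a regular alternative and let $p_n$ be any valid p-values, monotone or not. For every $\Gamma'<\Gamma(Q)$,*

$$Q^n\Big\{\log\frac{p_n(L)}{p_*(L)}\ge\Gamma' n^{1/3}\Big\}\to1 .$$

*(c) If in addition $p_n\le p_{EL}$, then $n^{-1/3}\log(p_n(L)/p_*(L))\to\Gamma(Q)$ in probability.*

*(d) Some regular alternative satisfies $\Gamma(Q)=C(\alpha)$.*

*Consequently (2) holds, and both $p_{EL}$ and $p_G$ attain it.*

**Proof.** (a) Use the notation of Lemma 2.3(b). Split $\{1,\dots,n\}$ into consecutive blocks $B$, and force the walk to vanish at the end of each block. This gives

$$\log\frac{p_{EL}(x)}{p_*(x)}\le-\sum_B\log Z_{|B|}\big((a_i)_{i\in B}\big). \tag{4}$$

The numbers $t_i=-\log(\beta v_i)$ are nondecreasing and lie in $[0,\log(n/\beta)]$, and $a_i=t_{i+1}-t_i$. Fix $b>0$ and use the blocks $\{i:kb\le t_i<(k+1)b\}$, $k\ge0$, with sizes $m_k$. Only $O(\log n)$ of them are nonempty, and

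$$\sum_km_k=n,\qquad\sum_km_ke^{kb}\le n/\beta. \tag{5}$$

By Lemma 2.5, the right side of (4) is at most $(\kappa+\varepsilon)b^{2/3}\sum_km_k^{1/3}+O(\log n)$. For any $c<1$, Hölder's inequality and (5) give

$$b^{2/3}\sum_km_k^{1/3}\le n^{1/3}(\beta^{-1}-c)^{1/3}\Big(b\sum_{k\ge0}(e^{kb}-c)^{-1/2}\Big)^{2/3}.$$

Let $n\to\infty$, then $\varepsilon,b\to0$, and minimize over $c$.

(b) Write $\Lambda=\Lambda_\theta(L)$, with $\theta$ the maximizer for $Q$.

*Step 1: $p_n\Lambda$ is not small.* We use a standard change of measure. The first-order condition gives $\int v_\theta^{-1}dQ=1$ if $\theta<1$. If $\theta=1$, it gives $\int v_\theta^{-1}dQ\le1$, by Fatou's lemma. Let $dP=dQ/v_\theta$, with any missing mass placed at 1. As in Lemma 2.3, $P$ has mean $\alpha$. Also $dQ^n/dP^n=\Lambda\le\beta^{-n}$. By validity,

$$Q^n(p_n\Lambda\le n^{-2})\le\mathbb E_{P^n}\min\Big\{\beta^{-n},\frac1{n^2p_n}\Big\}\le\int_0^1\min\Big\{\beta^{-n},\frac1{n^2t}\Big\}dt=O(1/n).$$

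*Step 2: $p_*\Lambda$ is small.* Let $\chi$ be $\psi$ composed with the quantile function of $Q$. It has a continuous positive derivative on $(0,1)$, and $\Gamma(Q)=\kappa\int_0^1(\chi')^{2/3}$. Choose finitely many disjoint closed intervals $I_r\subset(0,1)$ and numbers $0<\sigma_r<\min_{I_r}\chi'$ such that

$$\Gamma'':=\kappa\sum_r|I_r|\,\sigma_r^{2/3}>\Gamma'.$$

Put $B_r=\{i:i/n\in I_r\}$ and $k=\lceil\log^2n\rceil$.

The penalties of Lemma 2.3 can be written as $a_i=\chi(U_{(i+1)})-\chi(U_{(i)})$, where the $U_{(i)}$ are uniform order statistics. We have $\max_i|U_{(i)}-i/n|\to0$ in probability. For fixed $\eta\in(0,1)$, the Chernoff bound gives

$$\mathbb P\{U_{(i+k)}-U_{(i)}\le(1-\eta)k/n\}=\mathbb P\{Bin(n,(1-\eta)k/n)\ge k\}\le e^{-\eta^2k/2}=o(1/n).$$

Hence, with probability tending to one,

$$a_i+\dots+a_{i+k-1}\ge k\sigma_r/n\quad\text{for all }r\text{ and all }i\in B_r .$$

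Fix such a sample. The walk falls by at most one per step, so on $\mathcal A$,

$$\sum_{l=0}^{k-1}a_{i+l}W_{i+l}\ge\frac{k\sigma_r}n\,(W_i-k)\qquad(i\in B_r).$$

Each index lies in at most $k$ of these windows. Summing over the windows gives

$$\sum_ia_iW_i\ge\sum_r\frac{\sigma_r}n\sum_{i\in B_r}W_i-O(k).$$

Apply Lemma 2.7 to each $B_r$, conditionally on the walk before it, with $s=\sigma_r/n$ and $b=\sigma_r|I_r|$. We obtain

$$\sup_uZ_n(a;u)\le\exp\{-(\Gamma''-o(1))\,n^{1/3}\}.$$

By Lemma 2.3(a), a bound of the same form holds for $p_*\Lambda$. Together with Step 1, this proves (b). Taking $p_n=p_{EL}$ also shows that $\Gamma(Q)\le C(\alpha)$.

(c) By (b), it suffices to bound $p_{EL}/p_*$ from above. The law of large numbers and concavity show that the sample maximizer $\hat\theta$ converges to $\theta$. Hence $-\log v_{\hat\theta}\to\psi$ uniformly on $[0,1-\eta]$, for every $\eta>0$.

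Partition $[0,1-\eta]$ into finitely many intervals $D$, and let the observations in each interval form one block in (4). Write $\Delta_D\psi$ for the increment of $\psi$ over $D$. By Lemma 2.5, these blocks contribute at most

$$\Big(\kappa\sum_DQ(D)^{1/3}(\Delta_D\psi)^{2/3}+o_P(1)\Big)n^{1/3}.$$

As the mesh tends to zero, the sum tends to $\int_0^{1-\eta}\rho^{1/3}(\psi')^{2/3}$. Indeed, the local averages of $\rho$ converge in $L^1$, and those of $\psi'$ converge uniformly.

Group the observations above $1-\eta$ as in (a), with $b=1$. With probability tending to one, their block sizes satisfy $m_k\le n\min\{2Q(1-\eta,1],\,e^{-k}/\beta\}$. They contribute at most

$$(\kappa+1)\,n^{1/3}\sum_{k\ge0}\min\{2Q(1-\eta,1],\,e^{-k}/\beta\}^{1/3}+O(\log n).$$

The last series tends to zero with $\eta$, which proves (c).

(d) The function $(\beta^{-1}-c)H(c)^2$ tends to infinity as $c\to-\infty$, because $H(c)\ge\log|c|/\sqrt{2|c|}$ for $c<-1$. Its derivative tends to $+\infty$ as $c\uparrow1$, because $H$ stays bounded and $H'\to\infty$. It therefore has a minimizer $c<1$, at which

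$$H(c)=2(\beta^{-1}-c)H'(c).$$

Let $S$ have density $f(t)=(e^t-c)^{-3/2}/(2H'(c))$ on $(0,\infty)$, and let $Q$ be the law of $1-e^{-S}$. Then

$$\mathbb Ee^S=c+\frac{H(c)}{2H'(c)}=\frac1\beta .$$

By Jensen's inequality $\mathbb Ee^{-S}>\beta$, so $Q$ is a regular alternative. The same identity says that $\int v_\theta^{-1}dQ=1$ at $\theta=1$, so the maximizer is $\theta=1$. A change of variables gives

$$\Gamma(Q)=\kappa\int_0^\infty f^{1/3}=\frac{\kappa H(c)}{(2H'(c))^{1/3}}=C(\alpha).\qquad\square$$

For $\alpha=2/3$ the computation in (d) applies with $c=0$, and the extremal alternative is $\mathrm{Beta}(1,3/2)$.

We now return to the p-values compared in [1], all truncated at 1. Put $k=\lceil n\hat R\rceil$ and $r=\min\{\hat R,\alpha\}$, and let $\mathrm{kl}$ denote Bernoulli relative entropy. They are

$$p_{PRW}=\frac{\alpha(n-k)}{n\alpha-k}\,\mathbb P\{Bin(n,\alpha)\le k\},\qquad p_{Bent}=e\,\mathbb P\{Bin(n,\alpha)\le k\},\qquad p_{HT}=e^{-n\,\mathrm{kl}(r,\alpha)},$$

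with $p_{PRW}=1$ when $n\hat R\ge\lceil n\alpha\rceil-1$.

**Corollary 2.9.** *Let $\omega>0$ solve $\omega e^{1+\omega}=\alpha/\beta$. Any valid p-values $p_n$ that depend only on $\hat R$ satisfy*

$$\sup_x\frac{p_n(x)}{p_*(x)}\ge e^{(\omega+o(1))n},$$

*with equality for $p_{PRW}$, $p_{Bent}$ and $p_{HT}$.*

**Proof.** Put

$$\varphi(r)=\log\frac{1-r}\beta-\mathrm{kl}(r,\alpha)=r\log\frac{\alpha(1-r)}{\beta r}.$$

Its maximum on $[0,\alpha]$ is $\omega$, attained at $r=\omega/(1+\omega)$.

Let $x=(r,\dots,r)$ with $r=k/n<\alpha$. Markov's inequality gives $p_*(x)\le(\beta/(1-r))^n$. Validity under Bernoulli losses gives

$$p_n(x)\ge\mathbb P\{Bin(n,\alpha)=k\}\ge e^{-n\,\mathrm{kl}(r,\alpha)}/(n+1).$$

The ratio is thus at least $e^{n\varphi(r)}/(n+1)$, which proves the lower bound.

For arbitrary $x$, the AM–GM inequality gives $p_{EL}(x)\ge(\beta/(1-r))^n$, and Theorem 2.8(a) gives $p_*\ge e^{-o(n)}p_{EL}$. By the Chernoff bound, each of the three p-values is at most $e^{-n\,\mathrm{kl}(r,\alpha)+o(n)}$, uniformly in $x$. Here we use that the PRW prefactor is at most $n$ when $k\le n\alpha-1$, and that $\mathrm{kl}(r,\alpha)=o(1)$ otherwise. $\square$

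## 3 A comment on FWER control over all valid p-values

The factor in (2) arises at exponentially small p-values. At a fixed significance level, the natural question concerns multiplicity. Suppose an analyst tries every valid monotone p-value and reports the smallest, namely $p_*(L)$. What correction controls the family-wise error? The three p-values of [1] need none, since their rejection regions are nested. For the whole class, the answer is $n^{1+o(1)}$.

**Theorem 3.1.** *Let $\varepsilon>0$.*

*(a) For all $n$, $x$ and $\gamma>0$,*

$$p_*(x)\ge n^{-1-1/\gamma}\,p_{EL}(x)^{(\gamma+1)\beta^{-\gamma}}.$$

*Hence $\sup_{P\in\mathcal P}P^n(p_*\le n^{-1-\varepsilon})\to0$.*

*(b) There are laws $P_n$ with mean $\alpha$ such that $P_n^n(p_*\le n^{-1+\varepsilon})\to1$.*

**Proof.** There are $(n+1)^{n-1}$ parking functions of length $n$. So the counts of $n$ uniform labels from $\{1,\dots,n\}$ lie in $\mathcal A$ with probability

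$$V_0=(n+1)^{n-1}/n^n\in[1/n,\,e/n].$$

(a) Use the notation of Lemma 2.3(b). Draw $n$ uniform labels $i_1,\dots,i_n$ and put $D=\prod_l1/v_{i_l}$. The proof of that lemma shows that $p_*(x)\ge\mathbb E[D;\mathcal A]$. By Hölder's inequality,

$$V_0^{\gamma+1}\le p_*(x)^\gamma\,\mathbb ED^{-\gamma}\le p_*(x)^\gamma\exp\sum_i(v_i^\gamma-1).$$

Let $K=\gamma(\gamma+1)\beta^{-\gamma}$. For $0<v\le1/\beta$,

$$v^\gamma-1\le K\log v-(K-\gamma)(1-1/v).$$

Indeed, the right side minus the left vanishes at 1, and its derivative $[K(v-1)-\gamma(v^{\gamma+1}-1)]/v^2$ has the sign of $v-1$.

Since $\sum_i(1-1/v_i)\ge0$, we get $\sum_i(v_i^\gamma-1)\le-K\log p_{EL}(x)$. This proves the inequality. The limit follows from Theorem 2.1 with $\gamma=2/\varepsilon$.

(b) *Step 1: a tangent inequality.* For uniform order statistics and $F\in\mathbb R^{n-1}$, put

$$V(F)=\mathbb P\{U_{(j)}\le F_j\text{ for all }j<n\}.$$

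By the Brunn–Minkowski inequality, $V^{1/n}$ is concave where it is positive. Near the point $F_j=j/n$, the function $V$ is a polynomial, and its value at that point is $V_0$. Placing one observation at $j/n$ and counting parking functions on either side gives

$$\partial_jV=n\binom{n-1}{j-1}\frac{j^{j-2}(n-j+1)^{n-j-1}}{n^{n-1}}=nV_0\mu_j,$$

where

$$\mu_j=\frac{b_j\,b_{n+1-j}}{b_{n+1}},\qquad b_j=\frac{j^{j-1}e^{-j}}{j!}.$$

Write $j_*=\min\{j,n-j\}$. Stirling's formula gives $\mu_j=O(j_*^{-3/2})$. By concavity,

$$V(F)\le V_0\Big(1+\sum_j\mu_j(F_j-j/n)\Big)_+^n .$$

Let $j_0=\lceil\sqrt{\log n}\,\rceil$ and $J=\{j:j_*\ge j_0\}$. Each event $\{U_{(j)}\le j/n\}$ has probability at least $1/2$, since $j$ is a median of $Bin(n,j/n)$. All events $\{U_{(j)}\le t\}$ are decreasing in the independent variables $U_1,\dots,U_n$. By Harris's inequality, imposing $U_{(j)}\le j/n$ for the indices outside $J$ costs at most a factor $4^{j_0}$. Thus

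$$\mathbb P\{U_{(j)}\le F_j\text{ for all }j\in J\}\le4^{j_0}V_0\Big(1+\sum_{j\in J}\mu_j(F_j-j/n)\Big)_+^n. \tag{6}$$

*Step 2: the null law.* For $1\le i\le n$ put

$$g_i=\sum_{j\in J}\mu_j\big(\mathbf 1\{i\le j\}-j/n\big),\qquad y_i=\alpha-\beta g_i .$$

We have $\sum_ig_i=0$ and $\max_i|g_i|=O(j_0^{-1/2})$. So for large $n$, the measure $P_n=\frac1n\sum_i\delta_{y_i}$ is a law on $[0,1]$ with mean $\alpha$. The gap $y_{j+1}-y_j$ equals $\beta\mu_j$ for $j\in J$ and is zero otherwise. The bound on $\mu_j$ also gives

$$|g_i|=O\big(i^{-1/2}+(n+1-i)^{-1/2}\big),\qquad \sum_ig_i^2=O(\log n).$$

Draw $x$ from $P_n^n$. For $j\in J$, the count $M_j=\#\{l:x_l\le y_j\}$ is $Bin(n,j/n)$. With probability tending to one,

$$|M_j-j|\le j_*^{0.6}\ \text{ for all }j\in J,\qquad\Big|\sum_{j\in J}\mu_j(M_j-j)\Big|\le(\log n)^{2/3}. \tag{7}$$

The first bound follows from Bernstein's inequality and $j_0\to\infty$. The second follows from Chebyshev's inequality, because the sum has mean zero and variance $\sum_ig_i^2$.

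*Step 3: the envelope.* Fix $x$ satisfying (7), and fix $P\in\mathcal P$. We may assume that $\pi=P[0,y_n]$ is positive, since otherwise $P^n(L\preceq x)=0$. Let $G$ be the distribution function of $P$ conditioned on $[0,y_n]$. The mean constraint gives

$$\beta\ge\int_0^1P[0,t]\,dt\ge\pi\beta\Big(1+\sum_{j\in J}\mu_j\big(G(y_j)-j/n\big)\Big). \tag{8}$$

Moreover,

$$P^n(L\preceq x)\le\pi^n\,\mathbb P\{U_{(M_j)}\le G(y_j)\text{ for all }j\in J\}.$$

If $d=|M_j-j|\ge1$, then $|U_{(M_j)}-U_{(j)}|$ has the law of $U_{(d)}$. Binomial Chernoff bounds give

$$\mathbb P\{|nU_{(d)}-d|>20\sqrt d\log n\}\le2n^{-5}.$$

So, outside an event of probability at most $n^{-2}$, the inequalities $U_{(M_j)}\le G(y_j)$ imply

$$U_{(j)}\le F_j:=G(y_j)-\frac{M_j-j}n+\frac{20\,j_*^{0.3}\log n}n\qquad(j\in J).$$

Put $\Delta=(\log n)^{2/3}+20\log n\sum_{j\in J}\mu_jj_*^{0.3}$. The last sum is $O(j_0^{-0.2})$, so $\Delta=o(\log n)$. Combining (6), (7) and (8), we obtain

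$$P^n(L\preceq x)\le n^{-2}+4^{j_0}V_0\,\pi^n\Big(\frac1\pi+\frac\Delta n\Big)^n\le n^{-2}+4^{j_0}V_0\,e^\Delta=n^{-1+o(1)}.$$

This bound does not depend on $P$, and Lemma 2.2 completes the proof. $\square$

Consequently, for any fixed level $\delta\in(0,1)$, every valid p-value fails to reject at some sample where a valid monotone competitor reports at most $n^{-1+o(1)}$. For $p_{EL}$ and $p_G$ the disagreement is never greater: whenever either of them fails to reject, every valid monotone p-value is at least $n^{-1-o(1)}$.

## Appendix

### Proof of Lemma 2.4

We claim no novelty for this estimate. The Airy law for parking displacements is due to Flajolet, Poblete and Viola [6], and Airy asymptotics for the zeros used below appear in [5].

*Step 1: $T_m(s)$ is a power sum.* Put $q=e^{-s}$. Let $I_m(q)$ be the sum of $q^{\text{total displacement}}$ over the parking functions of length $m-1$. By Kreweras [9] and Mallows and Riordan [11],

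$$\sum_{m\ge1}(q-1)^{m-1}I_m(q)\frac{z^m}{m!}=\log E_q(z),\qquad E_q(z)=\sum_{k\ge0}q^{k(k-1)/2}\frac{z^k}{k!}.$$

For $0<q<1$, the entire function $E_q$ has order zero, and all its zeros $-\xi_j$ are real and negative [13]. Hadamard's theorem gives $E_q(z)=\prod_j(1+z/\xi_j)$. Therefore

$$\sum_j\xi_j^{-m}=\frac{(1-q)^{m-1}I_m(q)}{(m-1)!}.$$

Now park $m$ cars on a circle with $m$ spots, where $N_i$ cars start at spot $i$. No car passes the spot that is filled last, so exactly $W_i-\min W$ cars pass from spot $i$ to spot $i+1$.

The first $m-1$ cars leave one of the $m$ spots free. Given that spot, they form a parking function. The possible starting spots of the last car give each displacement $0,\dots,m-1$ once. Hence

$$(1-q^m)\,T_m(s)=\mathbb E\big[q^{\sum_i(W_i-\min W)};\,W_m=0\big]=\frac{e^{-m}}{m!}\;m\,\frac{1-q^m}{1-q}\,I_m(q). \tag{9}$$

It follows that $T_m(s)=\sum_j\lambda_j^m$, where $\lambda_j=1/(e(1-q)\xi_j)>0$. The largest $\lambda_j$ satisfies $\lambda_{\max}^k\ge T_{2k}(s)/T_k(s)$. So for $k\le m$,

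$$\big(T_{2k}(s)/T_k(s)\big)^{m/k}\le T_m(s)\le T_k(s)^{m/k}. \tag{10}$$

*Step 2: the Brownian limit.* Let $s\to0$ and $ks^{2/3}\to\tau\in(0,\infty)$. Given $W_k=0$, the values $W_i/\sqrt k$ are those of a uniform empirical process at the points $i/k$. By Donsker's theorem and Vervaat's transformation [16], $k^{-3/2}\sum_i(W_i-\min W)$ converges in law to the area $A$ of a standard Brownian excursion. The Darling–Louchard formula (see [8]) states that

$$\mathbb Ee^{-tA}=\sqrt{2\pi}\;t\sum_{j\ge1}\exp(-2^{-1/3}z_jt^{2/3}),\qquad t>0 .$$

Since $\mathbb P(W_k=0)\sim(2\pi k)^{-1/2}$ and $1-q^k\sim sk$, the first equality in (9) gives

$$T_k(s)\to\Theta(\tau):=\sum_{j\ge1}\exp(-2^{-1/3}z_j\tau).$$

Finally, let $sm\to b$ and take $k=\lfloor\tau s^{-2/3}\rfloor$ in (10). Every limit point of $\log T_m(s)/(ms^{2/3})$ lies between

$$\frac1\tau\log\frac{\Theta(2\tau)}{\Theta(\tau)}\qquad\text{and}\qquad\frac1\tau\log\Theta(\tau).$$

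Both bounds tend to $-\kappa$ as $\tau\to\infty$, and $ms^{2/3}\sim b^{2/3}m^{1/3}$. $\square$
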